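\documentclass[10pt,twoside,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\ea}{{\it et al.}}
\newcommand{\reals}{{\mathbb R}}
\newcommand{\expect}{{\mathbb E}}
\newcommand{\prob}{{\mathbb P}}
\newcommand{\Z}{\mathcal{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\title{Waiting for the right node: A pathwise convergence proof for
  asynchronous robust network localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Sensors that locate themselves from corrupted ranges should not have
  to agree on whose turn it is to compute. Soares and Gomes proposed a
  method in which a randomly chosen node minimizes a convex Huber cost
  over its own variables, and their main theorem is that it converges
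  almost surely. We give a short deterministic proof of a stronger
  statement: the method converges on every run in which each node wakes
  infinitely often. The proof starts near a cluster point, waits for
  the first node able to improve on that point, and observes that the
  limiting gradient has not changed in the meantime. It uses convexity,
  differentiability and convergent subsequences. It needs no
  expectation, no uniform bound on progress and no Lipschitz constant.
  The companion bound on the expected number of iterations follows as a
  corollary.
\end{abstract}

\begin{IEEEkeywords}
  Network localization, Huber function, asynchronous algorithms, block
  coordinate minimization, free steering, almost sure convergence.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}
Nodes in a large network wake at irregular times, and a localization
method has to work in whatever order they do so. The usual analysis
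models that order as random and shows that each step makes enough
progress on average. For the robust method of Soares and
Gomes~\cite{SG16}, we show that the averaging can be skipped. It is
enough that no node falls silent forever.

\subsection{The problem}
Sensors $\mathcal{V}=\{1,\dots,n\}$ occupy unknown positions
$x_i\in\reals^p$ and form the vertices of a graph
$\mathcal{G}=(\mathcal{V},\mathcal{E})$. Each edge $i\sim j$ carries a
measured range $d_{ij}\ge 0$. Sensor~$i$ also has ranges $r_{ik}\ge 0$
to a finite, possibly empty, set $\mathcal{A}_i$ of anchors with known
positions~$a_k$.

The positions are estimated in~\cite{SG16} by minimizing a convex cost
one node at a time. The main theorem there, \cite[Th.~3]{SG16}, says
that with probability one the cost tends to its minimum and the
iterates approach the solution set. The difficulty is that the cost is
not strictly convex, so a step can be long and yet gain nothing.
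Moreover, the time between two activations of a node is unbounded.

\subsection{Related work}
One line of analysis follows the expected improvement of a step. The
proof in~\cite[App.~B]{SG16} bounds this function from below outside a
neighborhood of the solution set, telescopes conditional expectations,
and applies the Borel--Cantelli lemma.\footnote{In \cite[Lemma~7]{SG16}
  a positive infimum is inferred from pointwise positivity alone. The
  step can be repaired, because the function is lower semicontinuous and
  the relevant feasible set is compact. We do not use that lemma.} A
later version of that paper is~\cite{SG21}. Almost sure convergence had
been obtained for a randomized Gauss--Seidel method by Jakoveti\'c
\ea~\cite{JXM11}, and for localization with the quadratic loss by
Soares \ea~\cite{SXG15}.

A second line is quantitative. Nesterov~\cite{Nes12} and Richt\'arik
and Tak\'a\v{c}~\cite{RT14} use a Lipschitz gradient to bound the gain
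of a coordinate step, and then solve a recursion for the expected
optimality gap. Jiang \ea~\cite{JPX25} cover overlapping blocks and
exact local solvers, and Chewi~\cite{Che26} gives a recent exposition
of randomized alternating minimization. Since the cost is monotone,
such bounds imply almost sure convergence. They also give rates, which
our argument does not. For nonconvex proximal updates,
Yang~\cite{Yan26} isolates a pathwise condition and verifies it with a
conditional Borel--Cantelli lemma.

Our proof is closer to an older, deterministic literature. Grippo and
Sciandrone~\cite{GS00} treat the cyclic order for convex costs without
unique block minimizers. Kiwiel~\cite{Kiw97} allows an arbitrary, or
\emph{free-steering}, order in dual coordinate ascent for strictly
convex costs under linear constraints.

We borrow two ideas. The first is to wait, along a convergent
subsequence, for the first index that its limit violates. This is
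standard for unrestricted products of paracontractions and projections;
see Elsner \ea~\cite{EKN92} and Bauschke and Borwein~\cite{BB97}.
There, a decreasing distance keeps the iterates near the limit during
the wait, whereas here they are free to drift. We handle the drift with
the second idea, Mangasarian's observation~\cite{Man88} that the
gradient of a convex cost is constant on the solution set of a convex
program. We prove the form of each that we need.

\subsection{Contributions}
Combining these two ideas replaces the probabilistic analysis of the
cost by one argument about subsequences.
\begin{enumerate}
\item We prove \cite[Th.~3]{SG16} for every activation order in which
  each node appears infinitely often, and for every choice among local
  minimizers (Theorem~\ref{th:main});
\item We deduce the bound of \cite[Th.~4]{SG16} on the expected number
  of iterations from the mean of a geometric random variable
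  (Theorem~\ref{th:time}).
\end{enumerate}
The proofs rely on none of the cited results.

\section{Distributed and robust localization}
\label{sec:method}

\subsection{Convex underestimator}
For $R>0$, the Huber loss $h_R(\tau)$ equals $\tau^2$ when
$|\tau|\le R$ and $2R|\tau|-R^2$ otherwise. Orient each edge
arbitrarily. The relaxed problem of~\cite{SG16} is to minimize
\begin{equation}
  \label{eq:cost}
  \begin{aligned}
    F(z)={}&\sum_{i\sim j}\tfrac12 h_{R_{ij}}(\|x_i-x_j-y_{ij}\|)\\
    &+\sum_{i}\sum_{k\in\mathcal{A}_i}\tfrac12
    h_{R_{ik}}(\|x_i-a_k-w_{ik}\|)
  \end{aligned}
\end{equation}
over the set $\Z$ of all $z=(x,y,w)$ with $\|y_{ij}\|\le d_{ij}$ and
$\|w_{ik}\|\le r_{ik}$. We write $F^\star$ for the optimal value,
$\Z^\star$ for the solution set, and $\mathrm{d}_{\Z^\star}$ for the
distance to that set.

We call each of the vectors $x_i,y_{ij},w_{ik}\in\reals^p$ a
\emph{component} of~$z$, and index the components by~$\ell$. Then
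$\Z=\prod_\ell \Z_\ell$, where each $\Z_\ell$ is $\reals^p$ or a closed
ball. For a set $B$ of indices and
$v\in\Z_B=\prod_{\ell\in B}\Z_\ell$, let $z[B\gets v]$ denote $z$ with
its components in $B$ replaced by~$v$. For a single index we write
$z[\ell\gets v]$.

\subsection{Asynchronous algorithm}
The \emph{block} $B_i$ of node~$i$ indexes $x_i$, the $y$ variables of
its incident edges, and its variables~$w_{ik}$. At time $t\ge1$ a node
$\chi_t$ wakes and minimizes $F$ over its block. Thus a \emph{run} with
\emph{schedule} $(\chi_t)$ is a sequence $z^0,z^1,\dots$ in $\Z$ such
that, with $B=B_{\chi_t}$,
\begin{align}
  z^{t}_\ell&=z^{t-1}_\ell &&\text{for all }\ell\notin B,
  \label{eq:frozen}\\
  F(z^{t})&\le F(z^{t-1}[B\gets v]) &&\text{for all }v\in\Z_B.
  \label{eq:best}
\end{align}
In particular, $F(z^t)\le F(z^{t-1})$. In~\cite{SG16} the $\chi_t$ are
independent, with
\begin{equation}
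  \label{eq:random}
  \prob(\chi_t=i)=P_i>0\qquad\text{for all } i\in\mathcal{V}.
\end{equation}
The only property of the blocks we use is that each component lies in
at least one of them. So an edge variable may be shared by its two
endpoints, as above, or assigned to one of them.

\subsection{The weights in the local cost}
Exact minimization of $F$ over a block is the update analyzed
in~\cite[App.~B]{SG16}. The local cost printed
in~\cite[Sec.~IV-E]{SG16} differs from it, as it gives the edge terms
weight $\frac14$ instead of~$\frac12$. Taken literally, this is exact
block minimization of~\eqref{eq:cost} with the first sum halved. Our
proofs apply word for word to that cost, but its minimizers need not
minimize~$F$.

For example, take a unit vector $e$ and two adjacent sensors, the first
measuring an anchor at $0$ and the second an anchor at $15e$. Let all
ranges be $1$ and all Huber radii be~$10$. With the best $y$ and $w$,
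the positions $(4e,11e)$ have anchor residuals of length $3$ and an
edge residual of length~$6$. Since $3=6/2$, neither node can lower its
printed cost. Yet $F=27$ there, while $F=24$ at $(5e,10e)$. A
convergence theorem for $F$ must therefore be read with
weight~$\frac12$, as in~\eqref{eq:best}.

\section{Convergence analysis}
\label{sec:analysis}
The hypothesis on the network is the one made in~\cite{SG16}.

\begin{assumption}
  \label{as:network}
  $\mathcal{G}$ is connected, and $\mathcal{A}_i\ne\varnothing$ for
  some~$i$.
\end{assumption}

Call a schedule \emph{fair} if every node occurs in it infinitely
often.

\begin{theorem}[Convergence on every fair run]
  \label{th:main}
  Under Assumption~\ref{as:network}, every run with a fair schedule
  satisfies
  \begin{enumerate}
  \item $\mathrm{d}_{\Z^\star}(z^t)\to0$;
  \item $F(z^t)\to F^\star$.
  \end{enumerate}
  In particular, both limits hold almost surely for the random
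  schedule~\eqref{eq:random}.
\end{theorem}

The idea is easiest to see without constraints. Suppose a cluster point
has gradient $g\neq0$. Nodes whose part of $g$ vanishes can only move
parallel to the tangent plane of the limiting sublevel set. However far
they go, in the limit they stay where that plane touches the set, and
there the gradient is still~$g$. The first other node to wake then
takes the cost below its own limit, which is impossible. The Appendix
gives the full proof, constraints included.

The second result concerns the time needed to reach a given precision.

\begin{theorem}[Expected number of iterations]
  \label{th:time}
  Let Assumption~\ref{as:network} hold, fix $z^0\in\Z$ and
  $\epsilon>0$, and use the random schedule~\eqref{eq:random}. The first
  time $K_\epsilon$ at which $F(z^t)<F^\star+\epsilon$ satisfies
  \begin{equation*}
    \expect[K_\epsilon]\le\frac{F(z^0)-F^\star}{b_\epsilon}
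  \end{equation*}
  for a constant $b_\epsilon>0$.
\end{theorem}

Our constant is constructed differently from the one in~\cite{SG16}.
Both depend on $\epsilon$, the problem data, the $P_i$ and the initial
level $F(z^0)$, and neither is explicit.

\section{Discussion and conclusions}
\label{sec:conclusions}
The almost sure convergence theorem of~\cite{SG16} is a deterministic
fact combined with the remark that a random schedule is fair. The
proof compares two cluster points and never estimates the size of a
step's gain. It therefore also covers correlated clocks, arbitrarily
long outages, and an adversary who picks both the fair order and the
local minimizers.

The Huber loss and the network enter only through the first item of
Lemma~\ref{lem:basic}. The same proof works for any differentiable
convex cost with compact sublevel sets on a finite product of closed
convex sets in Euclidean space. Like~\cite{SG16}, we obtain convergence
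to the solution set and make no claim of convergence to a single point.

\appendices
\section{Proofs of Theorems~\ref{th:main} and~\ref{th:time}}

\subsection{Definitions}
Every run from $z^0$ stays in the sublevel set
\begin{equation*}
  S=\{z\in\Z: F(z)\le F(z^0)\}.
\end{equation*}

\begin{definition}
  Component $\ell$ is \emph{improvable} at $z\in\Z$ if
  $\langle\nabla_\ell F(z),v-z_\ell\rangle<0$ for some $v\in\Z_\ell$.
\end{definition}

This property depends on $z$ only through $z_\ell$ and
$\nabla_\ell F(z)$.

\subsection{Auxiliary lemma}
\begin{lemma}
  \label{lem:basic}
  Let Assumption~\ref{as:network} hold and let $z\in\Z$.
  \begin{enumerate}
  \item $F$ is convex and differentiable on the whole space, and $S$ is
    compact.
  \item If no component is improvable at $z$, then $F(z)=F^\star$.
  \item If $\ell$ is improvable at $z$, then
    $F(z[\ell\gets v])<F(z)$ for some $v\in\Z_\ell$.
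  \end{enumerate}
\end{lemma}
\begin{proof}
  1) On $[0,\infty)$ the function $h_R$ is convex, increasing,
  differentiable and unbounded. So $u\mapsto h_R(\|u\|)$ is convex and
  differentiable; near $0$ it equals $\|u\|^2$. Both properties pass
  to~$F$. On $S$, every term of~\eqref{eq:cost} is bounded, and so are
  $y$ and~$w$. Hence the differences $x_i-x_j$ and $x_i-a_k$ occurring
  in~\eqref{eq:cost} are bounded. Each sensor has a path to an anchor, so
  $x$ is bounded. Finally, $S$ is closed.

  2) For every $z'\in\Z$, convexity gives
  \begin{equation*}
    F(z')-F(z)\ge\sum_\ell\langle\nabla_\ell F(z),z'_\ell-z_\ell\rangle
    \ge0 .
  \end{equation*}

  3) $F$ has a negative derivative along a segment that starts at
  $z_\ell$ and lies in $\Z_\ell$. Take $v$ on it close to $z_\ell$.
\end{proof}

Compactness of $S$ also shows that $\Z^\star$ is nonempty and that each
node's subproblem has a solution.

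\subsection{Theorems}
\begin{proof}[Proof of Theorem~\ref{th:main}]
  The values $F(z^t)$ decrease to a limit~$c$. Choose a subsequence
  $z^{t_m}\to\bar z\in S$, so that $F(\bar z)=c$. Put
  $g=\nabla F(\bar z)$, and let $J$ be the set of components improvable
  at~$\bar z$. Suppose that $J\neq\varnothing$.

  \emph{Wait.} Let $s_m$ be the first time $s\ge t_m$ at which the next
  block $B_{\chi_{s+1}}$ meets~$J$. It exists by fairness. Passing to a
  subsequence, we may assume that these blocks all contain the same
  $\ell_0\in J$, and that $z^{s_m}\to u\in S$. Then $F(u)=c$. No
  component in $J$ moves between times $t_m$ and $s_m$, so
  $u_\ell=\bar z_\ell$ for all $\ell\in J$.

  \emph{The gradient is unchanged.} We have
  \begin{equation*}
    \langle g,u-\bar z\rangle
    =\sum_{\ell\notin J}\langle g_\ell,u_\ell-\bar z_\ell\rangle\ge0,
  \end{equation*}
  because the components outside $J$ are not improvable at~$\bar z$.
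  So the convex function $G(z)=F(z)-\langle g,z\rangle$ satisfies
  $G(u)\le G(\bar z)$. Since $\nabla G(\bar z)=0$, the point $\bar z$
  minimizes $G$ over the whole space. Then so does $u$, and
  $\nabla F(u)=g$.

  \emph{Step.} It follows that $\ell_0$ is improvable at $u$ too. By
  Lemma~\ref{lem:basic}, $F(u[\ell_0\gets v])<c$ for some
  $v\in\Z_{\ell_0}$. The node that wakes at time $s_m+1$ may make this
  replacement, so~\eqref{eq:best} gives
  \begin{equation*}
    c\le F(z^{s_m+1})\le F(z^{s_m}[\ell_0\gets v]).
  \end{equation*}
  The right side tends to $F(u[\ell_0\gets v])<c$, a contradiction.

  Hence $J=\varnothing$, and $c=F^\star$ by Lemma~\ref{lem:basic}.
  Every cluster point of the bounded sequence $(z^t)$ thus lies in
  $\Z^\star$, which gives $\mathrm{d}_{\Z^\star}(z^t)\to0$.

  Under~\eqref{eq:random}, node $i$ never wakes after a given time $t$
  with probability $\lim_{m}(1-P_i)^m=0$. There are countably many pairs
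  $(i,t)$, so the schedule is almost surely fair.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:time}]
  Consider the cyclic schedule $1,\dots,n,1,\dots,n,\dots$. We claim
  that for some $T\ge1$ its first $T$ steps bring the cost below
  $F^\star+\epsilon$, from any point of $S$ and for any choice of
  minimizers. Otherwise there are arbitrarily long finite cyclic runs
  inside the compact set $\{z\in S:F(z)\ge F^\star+\epsilon\}$. A
  diagonal subsequence of them converges term by term to an infinite
  sequence in that set. Conditions~\eqref{eq:frozen}
  and~\eqref{eq:best} pass to the limit, so this sequence is a cyclic
  run, contrary to Theorem~\ref{th:main}.

  Now cut the random schedule into consecutive windows of length~$T$.
  Independently, each window equals the first $T$ entries of the cyclic
  schedule with the same probability $q>0$. If window number $N\ge1$ is
  the first to do so, then $K_\epsilon\le TN$, and hence
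  $\expect[K_\epsilon]\le T/q$. Put $b_\epsilon=\epsilon q/T$. The
  stated bound follows when $F(z^0)-F^\star\ge\epsilon$, and otherwise
  $K_\epsilon=0$.
\end{proof}

\end{document}
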